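\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\spn}{span}

\title[Common martingales of Bessel processes]{Common martingales of multivariate Bessel processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kornyik, Voit and Woerner found martingales for Bessel processes of types A and B in which one parameter of the process does not occur. We prove a converse and extend the result to all irreducible root systems. For two Bessel processes with different proportional multiplicities, and with time normalized by the second moment, we determine all common continuous space-time-harmonic functions of polynomial growth. For the centered processes of type A only the elementary symmetric polynomials appear. New martingales appear for $B_N$, $D_N$, $E_6$, $F_4$ and the dihedral systems. For $B_N$ we also show that the known family is complete, and we find a second complete family of $N+1$ martingales, in which the other parameter does not occur.
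\end{abstract}

\maketitle

\section{Introduction}

Multivariate Bessel processes are the diffusions behind the rational Calogero-Moser-Sutherland models and the $\beta$-Hermite and $\beta$-Laguerre ensembles. Let $R$ be an irreducible reduced root system, not necessarily crystallographic, which spans a Euclidean space $\mathfrak a$ of dimension $n$. Let $W$ be its reflection group, $R_+$ a positive subsystem and $C$ the closed Weyl chamber. For a $W$-invariant multiplicity $k:R\to[0,\infty[$ put
\[
\cD_k:=\sum_{\alpha\in R_+}\frac{k_\alpha}{\langle\alpha,x\rangle}\,\partial_\alpha,
\qquad \gamma_k:=\sum_{\alpha\in R_+}k_\alpha .
\]
The Bessel process $(X_t^k)_{t\ge0}$ is the reflected diffusion on $C$ with generator $\frac12\Delta+\cD_k$. Functions on $C$ are identified with $W$-invariant functions on $\mathfrak a$, and $\cP$ denotes the algebra of invariant polynomials. For $A_{N-1}$ we have $\mathfrak a=\{x\in\R^N:\sum x_i=0\}$, so that $X^k$ is a Dyson Brownian motion seen from its center of mass. For $B_N$ we write $k=(k_1,k_2)$, where $k_1$ belongs to the walls $x_i=0$ and $k_2$ to the walls $x_i=\pm x_j$, and we put $x^2:=(x_1^2,\dots,x_N^2)$.

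Kornyik, Voit and Woerner \cite{KVW} built martingales from the elementary symmetric polynomials $e_j(x)$ in type A and $e_j(x^2)$ in type B. After a rescaling, these martingales are free of $k$ in type A and involve only $(2k_1+1)/k_2$ in type B. This explains why Hermite and Laguerre polynomials are the mean characteristic polynomials at all temperatures. Formulas for arbitrary starting points and for products of characteristic polynomials are in \cite{De,F,V2}, the analogue for $\beta$-additions is in \cite{GM}, and Jacobi and Heckman-Opdam processes of types A and BC are treated in \cite{V1,RV2}. These papers construct examples for classical root systems. To our knowledge it was not known whether further parameter-free martingales exist, or what happens for the other root systems. Invariants which are harmonic for one given multiplicity are studied e.g.\ in \cite{BB,FS}.

To compare two multiplicities we need a common time scale. We use the processes $\tX^k_t:=X^k_{t/(n+2\gamma_k)}$ with the generators
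\begin{equation}\label{L}
L_k:=\frac{\Delta+2\cD_k}{2n+4\gamma_k}.
\end{equation}
This is the only linear time change for which $|\tX_t^k|^2-t$ is a martingale. We call a continuous function $\varphi$ of polynomial growth on $C$ \emph{shared by $k$ and $k'$} if, for some $t_0>0$,
\[
\E_x\varphi(\tX^k_t)=\E_x\varphi(\tX^{k'}_t)\qquad(x\in C,\ 0\le t\le t_0).
\]

\begin{theorem}\label{main1}
Let $\kappa$ be a strictly positive multiplicity, and let $k=\beta\kappa$, $k'=\beta'\kappa$ with distinct $\beta,\beta'\ge0$. Then the space of functions shared by $k$ and $k'$ has a basis consisting of $1$, $|x|^2$ and the following polynomials:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
$A_{N-1}$, $N\ge2$ & $e_3(x),\dots,e_N(x)$\\
$B_N$, $N\ge2$, $\kappa=(\nu,1)$ & $q_\nu:=4(N-1+\nu)\,e_2(x^2)-(N-1)|x|^4$\\
$D_N$, $N\ge5$ & $q_0$, \ $x_1\cdots x_N$\\
$D_4$ & $q_0$, \ $x_1x_2x_3x_4$, \ $x_1x_2x_3x_4\prod(x_1\pm x_2\pm x_3\pm x_4)$\\
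$E_6$ & the invariant of degree $5$\\
$F_4$, $\kappa$ constant & the harmonic invariant of degree $6$\\
$I_2(h)$, $h\ge5$, $\kappa$ constant & $\operatorname{Re}(x_1+ix_2)^h$\\
all other cases & none.
\end{tabular}
\end{center}
Moreover, let $F$ be continuous and of polynomial growth on $C\times[0,t_0]$, and fix any starting points. Then $F(\tX_t^k,t)$ and $F(\tX_t^{k'},t)$ are both martingales if and only if $F(\cdot,t)=e^{-tL_k}\varphi$ with a shared function $\varphi$. These polynomials $F$ do not depend on $\beta$.
\end{theorem}

In type B the martingales of \cite{KVW} belong to multiplicities which in general are not proportional. Our second result covers these pairs and exhibits a new family. For $\theta>0$ let $C_\lambda$ be the Jack polynomials of index $1/\theta$ in $N$ variables, normalized by $\sum_{|\lambda|=j}C_\lambda(y)=(y_1+\dots+y_N)^j$. For $0\le j\le N$ put
\begin{equation}\label{fj}
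f^\theta_j(y):=\frac1{j!}\sum_{|\lambda|=j}\frac{C_\lambda(y)}{\prod_{a\ge1}\prod_{b=1}^{\lambda_a}\bigl(N-a+1+(b-1)/\theta\bigr)} .
\end{equation}

\begin{theorem}\label{main2}
Let $R=B_N$, $N\ge2$, and let $k\ne k'$ be nonnegative multiplicities.
\begin{enumerate}
\item[(a)] If $k_2(2k_1'+1)=k_2'(2k_1+1)$, then $e_0(x^2),\dots,e_N(x^2)$ form a basis of the shared functions.
\item[(b)] If $k_2=k_2'=\theta>0$, then $f_0^\theta(x^2),\dots,f_N^\theta(x^2)$ form a basis of the shared functions.
\item[(c)] If $N\ge3$ and neither condition holds, then every shared homogeneous polynomial of degree $6$ is a multiple of $|x|^6$.
\end{enumerate}
In (a) and (b), the common martingales in the sense of Theorem \ref{main1} are exactly those with $F(\cdot,t)=e^{-tL_k}\varphi$ and $\varphi$ shared.
\end{theorem}

That the $e_j$ are shared in type A and in Theorem \ref{main2}(a) is the result of \cite{KVW}; see Remark \ref{recover}. By (c), for $N\ge 3$ there is no third family of type B with a nonradial member in each of the degrees $4,6,\dots,2N$. Non-proportional multiplicities are considered here only to the extent of Theorem \ref{main2}.

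Section 2 reduces the problem to polynomials and sets up an induction on the rank. Type A, which is the hardest case, is settled in Section 3, type B in Section 4, and the other root systems in Section 5. For the degrees of the basic invariants and other standard data we refer to \cite{H}. The analytic input is the following known result; see \cite{R1,R2,RV1}.

\begin{theorem}\label{known}
For $k\ge0$ the process $X^k$ has the transition densities
\[
c_k\,t^{-\gamma_k-n/2}e^{-(|x|^2+|y|^2)/(2t)}J_k(x/\sqrt t,y/\sqrt t)\prod_{\alpha\in R_+}\langle\alpha,y\rangle^{2k_\alpha},
\]
and these solve the backward equation. The function $J_k$ is entire, $W$-invariant in each argument, positive for real arguments, and satisfies $|J_k(x,y)|\le e^{|x||y|}$ for complex arguments. For $f\in\cP$ one has $\E_xf(\tX_t^k)=e^{tL_k}f(x)$, where the series terminates.
\end{theorem}

\section{Bessel processes for general root systems}

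The operators $L_k$ map $\cP$ to itself and lower degrees by $2$. Hence
\[
\cU:=\{f\in\cP:\ L_k^jf=L_{k'}^jf\ \text{ for all } j\ge1\}
\]
is a graded space. By Theorem \ref{known} it consists of the shared polynomials.

\begin{lemma}\label{analytic}
Assume that $\dim\cU<\infty$. Then every shared function lies in $\cU$, and the common martingales in the sense of Theorem \ref{main1} are given by $F(\cdot,t)=e^{-tL_k}\varphi$ with $\varphi\in\cU$.
\end{lemma}

\begin{proof}
Let $\varphi$ be shared and $u(x,t):=\E_x\varphi(\tX_t^k)$. By Theorem \ref{known}, $u$ is analytic in $(x,t)$ for $t>0$, and it is entire and $W$-invariant in $x$. For $0<t<t_0$ we have $L_k^ju=\partial_t^ju=L_{k'}^ju$. So all homogeneous parts of the Taylor series of $u(\cdot,t)$ lie in $\cU$, and thus $u(\cdot,t)\in\cU$. As $u(\cdot,t)\to\varphi$ pointwise for $t\to0$, we get $\varphi\in\cU$.

Now let $F$ give a martingale for both processes. By the Markov property, the positivity of the densities and continuity,
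\[
F(x,t)=\E_xF(\tX^k_{t_0-t},t_0)=\E_xF(\tX^{k'}_{t_0-t},t_0)\qquad(x\in C,\ 0\le t\le t_0).
\]
Thus $F(\cdot,t_0)\in\cU$, and $F$ has the stated form. The converse follows from Theorem \ref{known} and the Markov property.
\end{proof}

If $L_k=Z+aM$ and $L_{k'}=Z+a'M$ with operators $Z,M$ and numbers $a\neq a'$, then induction on $j$ gives
\begin{equation}\label{U}
\cU=\{f\in\cP:\ MZ^jf=0\ \text{ for all } j\ge0\}.
\end{equation}
For the rest of this section we are in the situation of Theorem \ref{main1}. We write $\cD:=\cD_\kappa$ and $\gamma:=\gamma_\kappa$, and we take $\kappa\equiv1$ if $\kappa$ is constant. Then
\begin{equation}\label{M}
L_{\beta\kappa}=\frac{\cD}{2\gamma}+\frac{M}{2n+4\beta\gamma},\qquad M:=\Delta-\frac n\gamma\,\cD .
\end{equation}
So $\cU=\cU(R)$ is the largest $\cD$-stable subspace of $\ker M$. It contains $1$ and $|x|^2$, and on it $L_{\beta\kappa}=\cD/(2\gamma)$ is free of $\beta$. Put
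\[
\cS=\cS(R):=\cU\cap\ker\cD=\{f\in\cP:\ \Delta f=\cD f=0\}.
\]
Induction on the degree gives the following criterion:
\begin{equation}\label{crit}
\parbox{0.85\textwidth}{\emph{A graded space $\cE$ with $\cS\subset\cE\subset\cU$ equals $\cU$ if it contains every homogeneous $f\in\cU$ with $0\ne\cD f\in\cE$.}}
\end{equation}

\begin{lemma}\label{div}
If a homogeneous $f\in\cP$ with $Mf=0$ is divisible by $|x|^2$, then $f\in\R|x|^2$.
\end{lemma}

\begin{proof}
Let $f=|x|^{2l}g\neq0$, where $l\ge1$ and $g$ has degree $j$ and is not divisible by $|x|^2$. Then
$0=Mf=4l(l-1+j)|x|^{2l-2}g+|x|^{2l}Mg$, which forces $l=1$ and $j=0$.
\end{proof}

Let $\omega$ be a unit vector such that $R':=R\cap\omega^\perp$ is irreducible of rank $n':=n-1$. Objects attached to $R'$ and $\kappa|_{R'}$ carry a prime. We write $x=v\omega+\xi$ with $\xi\perp\omega$. Each $\alpha\in R_+\setminus R'$ is a multiple of $\omega+u_\alpha$ with $u_\alpha\perp\omega$, and we put
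\[
a:=\gamma-\gamma',\qquad \tau:=\frac1{n'}\sum_{\alpha\in R_+\setminus R'}\kappa_\alpha|u_\alpha|^2 .
\]

\begin{lemma}\label{indicial}
Let $0\ne f=\sum_iv^{d-i}g_i(\xi)\in\cS(R)$ be homogeneous of degree $d>0$. Let $j$ be minimal with $g_j\ne0$, and $m:=d-j$. Then $g_j\in\cS(R')$, and:
\begin{enumerate}
\item[(i)] if $j=0$, then $d=1+n'a/\gamma'$;
\item[(ii)] if $j>0$ and $\cU(R')$ vanishes in degree $j+2$, then
\[
\gamma'm(m-1)=(n'+2j)(am-\tau j).
\]
\end{enumerate}
For $\kappa\equiv1$ one has $\tau=a(a-1)/(n'+2\gamma')$.
\end{lemma}

\begin{proof}
The group $W'$ permutes the $u_\alpha$ and acts irreducibly and nontrivially on $\omega^\perp$. Hence $\sum\kappa_\alpha u_\alpha=0$ and $\sum\kappa_\alpha\langle u_\alpha,\xi\rangle u_\alpha=\tau\xi$. Expanding in powers of $\xi/v$, we obtain
\[
\cD=\cD'+\sum_{\alpha\in R_+\setminus R'}\kappa_\alpha\frac{\partial_v+\partial_{u_\alpha}}{v+\langle u_\alpha,\xi\rangle}
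=\cD'+\frac av\partial_v-\frac\tau{v^2}\langle\xi,\nabla_\xi\rangle+\cdots,
\]
where the omitted terms raise the degree in $\xi$. Also $\Delta=\Delta'+\partial_v^2$. The parts of degrees $j-2$ and $j$ in $\xi$ of $\Delta f=\cD f=0$ give $g_j\in\cS(R')$ and
\[
\Delta'g_{j+2}=-m(m-1)g_j,\qquad \cD'g_{j+2}=(\tau j-am)g_j .
\]

We claim that $g:=g_{j+2}-c|\xi|^2g_j\in\cS(R')$ for some $c\in\R$. For $j=0$ this holds because $g_2\in\R|\xi|^2$. For $j>0$ we have $M'(|\xi|^2g_j)=4jg_j$, so $c$ can be chosen with $M'g=0$. Since $\cD'g\in\R g_j$, we get $g\in\cU(R')$, and so $g=0$. It follows that $(2n'+4j)c=-m(m-1)$ and $2\gamma'c=\tau j-am$. This proves (i) and (ii).

Finally let $\kappa\equiv1$. The product of the positive roots is harmonic. Up to a constant it equals $\delta'(\xi)(v^a-\frac\tau2v^{a-2}|\xi|^2+\cdots)$, where $\delta'$ is the corresponding product for $R'$, which is harmonic of degree $\gamma'$. Applying $\Delta$ gives $a(a-1)=\tau(n'+2\gamma')$.
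\end{proof}

\begin{lemma}\label{dihedral}
For $R=I_2(h)$, $h\ge3$, the space $\cS$ is spanned by $1$ and $\operatorname{Re}(x_1+ix_2)^h$ if $\kappa$ is constant, and by $1$ otherwise.
\end{lemma}

\begin{proof}
In polar coordinates the chamber is $0\le\vartheta\le\pi/h$. If $\kappa_1,\kappa_2$ are the multiplicities of its walls, then
\[
\cD=\frac\gamma r\partial_r+\frac{b(\vartheta)}{r^2}\partial_\vartheta,\qquad
b(\vartheta)=\frac h2\Bigl(\kappa_1\cot\frac{h\vartheta}2-\kappa_2\tan\frac{h\vartheta}2\Bigr).
\]
The nonconstant homogeneous harmonic invariants are the multiples of $r^{lh}\cos(lh\vartheta)$ with $l\ge1$. This function is killed by $\cD$ if and only if $\gamma\cos(lh\vartheta)=b(\vartheta)\sin(lh\vartheta)$. In that case the strictly decreasing function $b$ vanishes at the $l$ zeros of $\cos(lh\vartheta)$ in the chamber. So $l=1$ and $\kappa_1=\kappa_2$. Conversely, $\kappa\equiv1$ gives $b(\vartheta)=h\cot(h\vartheta)$ and $\gamma=h$.
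\end{proof}

\section{Bessel processes of type A}

Let $R=A_{N-1}$ and $n=N-1$. On $\mathfrak a$ we have $e_1=0$ and $\cP=\R[e_2,\dots,e_N]$, and we put $e_j:=0$ for $j>N$. The polynomial $P(y):=\prod_i(y-x_i)$ satisfies
\begin{equation}\label{P}
\cD P=-\tfrac12P'',\qquad \Delta P=-\tfrac1NP'' .
\end{equation}
The first identity is the computation behind \cite[Lemma 2.1]{KVW}. The second holds because $\Delta=\sum\partial_i^2-\frac1N(\sum\partial_i)^2$ on $\mathfrak a$. With $H:=\frac12M=\frac12\Delta-\frac1N\cD$ and $K:=-2\cD$ we get
\[
He_j=0,\qquad Ke_j=c_je_{j-2},\qquad c_j:=(N-j+1)(N-j+2).
\]
In particular all $e_j$ lie in $\cU$.

As in \cite{RT}, we use the $e_j$ as coordinates. The operator $K$ is a derivation. The operator $H$ acts on a product of $e_j$'s by summing over all unordered pairs of factors, each pair $f,g$ being replaced by $\Gamma(f,g):=\langle\nabla f,\nabla g\rangle$. Newton's identities give
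\begin{equation}\label{Gamma}
\begin{gathered}
\Gamma(e_j,e_2)=-je_j,\\
\Gamma(e_3,e_3)=\tfrac{2(N-2)}Ne_2^2-4e_4,\qquad
\Gamma(e_4,e_3)=\tfrac{2(N-3)}Ne_3e_2-5e_5,\\
\Gamma(e_5,e_3)=\tfrac{2(N-4)}Ne_4e_2-6e_6,\qquad
\Gamma(e_4,e_4)=\tfrac{3(N-3)}Ne_3^2-2e_4e_2-6e_6 .
\end{gathered}
\end{equation}

Lemma \ref{indicial}(ii) does not apply for $N\ge6$, because $e_3\in\cS(R')$ and $e_5\in\cU(R')$. We will find an obstruction five orders beyond the leading term. It comes from the next lemma, which concerns the system of $n$ particles. There $N$ is replaced by $n$ in all the formulas above, and the operators carry primes.

\begin{lemma}\label{eight}
Let $n\ge5$ and $z:=5n^2-16n-69$. Define linear forms $\phi,\psi$ on the invariants of degree $6$ by
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{c|cccc}
 & e_6 & e_4e_2 & e_3^2 & e_2^3\\ \hline
\phi & \frac{(n-4)(n-5)(5n-11)}6 & \frac{n(z+32)}2 & -\frac{8n(n+11)}{3(n-3)} & \frac{n^2(n-1)z}{(n-2)(n-3)}\\
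\psi & 0 & 5n-11 & -\frac{4(5n-23)}{n-3} & \frac{3nz}{(n-2)(n-3)}
\end{array}
\]
and put $\chi:=\phi/n+2\psi$. Then $\chi(\cD'g)=\frac12\phi(\Delta'g)$ for every homogeneous invariant $g$ of degree $8$.
\end{lemma}

\begin{proof}
The forms are well defined also for $n=5$, where $e_6=0$. The assertion says that $\phi(H'g)+\psi(K'g)=0$. By \eqref{Gamma},
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|l|l}
g & H'g & K'g\\ \hline
e_8 & 0 & c_8e_6\\
e_6e_2 & -6e_6 & c_2e_6+c_6e_4e_2\\
e_5e_3 & \frac{2(n-4)}ne_4e_2-6e_6 & c_5e_3^2\\
e_4^2 & \frac{3(n-3)}ne_3^2-2e_4e_2-6e_6 & 2c_4e_4e_2\\
e_4e_2^2 & -10e_4e_2 & 2c_2e_4e_2+c_4e_2^3\\
e_3^2e_2 & \frac{2(n-2)}ne_2^3-4e_4e_2-6e_3^2 & c_2e_3^2\\
e_2^4 & -12e_2^3 & 4c_2e_2^3
\end{array}
\]
and inserting the values of $\phi$ and $\psi$ gives zero in each row.
\end{proof}

\begin{proposition}\label{propA}
Let $f\in\cP$ be homogeneous of degree $d\ge2$ with $Mf=0$ and $\cD f\in\R e_{d-2}$. Then $f\in\R e_d$. Consequently $\cU=\spn(1,e_2,\dots,e_N)$ and $\cS=\spn(1,e_3)$.
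\end{proposition}

\begin{proof}
The second assertion follows from the first by induction on the degree. We prove the first by induction on $N$.

It is trivial for $d\le3$. For $d=4,5$, subtracting a multiple of $e_d$ makes $f$ divisible by $e_2=-|x|^2/2$, and Lemma \ref{div} applies. So let $d\ge6$. If $d\le N$, we may subtract a multiple of $e_d$ to achieve $\cD f=0$. Thus we have to exclude two cases:
\begin{enumerate}
\item[(I)] $0\ne f\in\cS$;
\item[(II)] $d=N+1+\epsilon$ with $\epsilon\in\{0,1\}$, \ $Mf=0$, and $\cD f=-\frac12(-1)^Ne_{d-2}$.
\end{enumerate}

\emph{Step 1: $N\le5$.} For $N=2$, Lemma \ref{div} excludes (I). For $N=3,4,5$ we use Lemma \ref{indicial} with $R'=A_{N-2}$. The value $j=0$ gives $d=3$. The only other possibility is $j=3$ with $N=4$ or $5$. It gives $m^2-9m+6=0$ or $5m^2-35m+18=0$, and neither equation has an integer root.

In case (II) we have $(N,d)=(4,6),(5,6)$ or $(5,7)$. For $d=6$, the equation $Hf=0$ makes $f$ a multiple of $e_3^2-e_4e_2+\frac{N-2}{3N}e_2^3$. The image of this polynomial under $K$ contains $e_2^2$ with coefficient $2(N-2)$. For $d=7$, $f$ is a multiple of $e_4e_3-e_5e_2+\frac1{10}e_3e_2^2$, whose image contains $e_3e_2$ with coefficient $8$. Both contradict (II).

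\emph{Step 2: separating one particle.} From now on $n\ge5$. Put
\[
c:=\frac{x_2+\dots+x_N}n,\qquad v:=x_1-c=-Nc,\qquad \xi_i:=x_i-c\quad(i\ge2),
\]
as well as $\rho:=N/n$, $s_l:=\sum_i\xi_i^l$ and $V_l:=\frac1{l+1}\Gamma'(s_{l+1},\cdot)$. Thus $V_1$ is the Euler operator in $\xi$, and $V_2=\Gamma'(e_3,\cdot)$. Expanding $1/(x_1-x_i)=1/(v-\xi_i)$ gives
\begin{equation}\label{expand}
\Delta=\Delta'+\rho\,\partial_v^2,\qquad
\cD=\cD'+\rho\sum_{l\ge0}\frac{s_l}{v^{l+1}}\partial_v-\sum_{l\ge1}\frac{V_l}{v^{l+1}} .
\end{equation}

In case (I) let $\Phi:=0$. In case (II) we use the approximate solution
\[
\Phi:=\int_0^cy^\epsilon P(y)\,dy,
\]
a homogeneous polynomial of degree $d$ which is symmetric in $\xi$. With $\Pi:=(-1)^ne_n(\xi)$ we have
\begin{gather*}
P(c)=-v\Pi,\qquad P'(c)=\Pi+(-1)^nv\,e_{n-1}(\xi),\qquad \cD c=-\tfrac1v+O(|\xi|^2),\\
|\nabla c|^2=\tfrac1{nN},\qquad \langle\nabla c,\nabla P(y)\rangle\big|_{y=c}=\tfrac1n\bigl(\Pi-\tfrac1NP'(c)\bigr),\\
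\int_0^cy^\epsilon P''(y)\,dy=c^\epsilon P'(c)-\epsilon P(c)+(-1)^Ne_{d-2}(x).
\end{gather*}
As $\Delta f=\frac2N\cD f$, the chain rule and \eqref{P} now yield
\[
\Delta(f-\Phi)=\tfrac2n\Theta,\qquad \cD(f-\Phi)=\Theta+O(|\xi|^{n+2}),
\]
where $\Theta:=\tfrac12\bigl(c^\epsilon P'(c)-\epsilon P(c)\bigr)-c^\epsilon\Pi$. We can write $\Theta=\sum_j\eta_jv^{d-2-j}e_j(\xi)$, with $\eta_{n-1}\ne0$ and $\eta_j=0$ for $j\notin\{n-1,n\}$. In case (I) we set all $\eta_j:=0$.

Write $f-\Phi=\sum_jv^{d-j}g_j(\xi)$, with $g_j=0$ for $j<0$ and $j>d$. From here on $e_j$ and $c_j$ refer to the $n$ variables $\xi$. By \eqref{expand},
\begin{equation}\label{rec}
\begin{aligned}
\Delta'g_{j+2}&=-\rho(d-j)(d-j-1)g_j+\tfrac2n\eta_je_j,\\
\cD'g_{j+2}&=\bigl(j-N(d-j)\bigr)g_j+\sum_{l\ge2}\bigl(V_lg_{j+1-l}-\rho(d-j+l)s_lg_{j-l}\bigr)+\eta_je_j .
\end{aligned}
\end{equation}
This holds for all $j$ in case (I) and for $j\le n+1$ in case (II).

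\emph{Step 3: the first coefficients.} Since $g_2\in\R|\xi|^2$, \eqref{rec} for $j=0$ gives $d(d-3)g_0=0$. Hence $g_0=g_1=g_2=0$. Then $g_4\in\cS(R')$, so $g_4=0$ by the induction hypothesis. Write $g_3=be_3$ and $m:=d-3\ge3$. For $j=3$, \eqref{rec} has the unique solution $g_5=b(pe_5+qe_3e_2)$ with
\begin{equation}\label{pq}
nq=1+\tfrac16Nm(m-3),\qquad c_5\,p=2Nm-6-n(n-1)q .
\end{equation}
By \eqref{Gamma}, the polynomial
\[
g^*:=-\tfrac2{n-4}e_6+\tfrac2ne_4e_2-\tfrac3ne_3^2-\tfrac{2(n-2)}{3n^2}e_2^3
\]
satisfies $\Delta'g^*=0$ and $\cD'g^*=V_2e_3$. So \eqref{rec} for $j=4$ gives
\[
M'(g_6-bg^*)=0,\qquad \cD'(g_6-bg^*)=\eta_4e_4 .
\]
If $\eta_4\ne0$, then $n=5$, and this contradicts the induction hypothesis because $e_6=0$. Otherwise $g_6-bg^*\in\cS(R')$, and therefore $g_6=bg^*$.

\emph{Step 4: $b=0$.} For $j=6$, \eqref{rec} reads
\begin{align*}
\Delta'g_8&=-b\rho(m-3)(m-4)g^*+\tfrac2n\eta_6e_6,\\
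\cD'g_8&=b\Bigl(\bigl(6-N(m-3)\bigr)g^*+pV_2e_5+qV_2(e_3e_2)+V_4e_3-3\rho m\,e_3^2\Bigr)+\eta_6e_6 .
\end{align*}
Here $V_2e_5$ and $V_2(e_3e_2)$ are given by \eqref{Gamma}, and
\[
V_4e_3=s_6-\tfrac1ns_4s_2=-6e_6+\bigl(6-\tfrac8n\bigr)e_4e_2+3e_3^2-\tfrac{2(n-2)}ne_2^3 .
\]
The table in Lemma \ref{eight} gives $\phi(g^*)=208/(n-3)$ and, for $\tilde\chi:=n(n-3)\chi$,
\begin{gather*}
\tilde\chi(g^*)=80n+64,\qquad \tilde\chi(V_2e_5)=c_5(40n-136),\qquad \tilde\chi(3e_3^2)=n(464-128n),\\
\tilde\chi(V_2(e_3e_2))=n(40n^2+16n-1640),\qquad \tilde\chi(V_4e_3)=-432n^2+3072n-1632 .
\end{gather*}
We apply Lemma \ref{eight} to $g_8$. The terms with $\eta_6$ cancel because $\psi(e_6)=0$. By \eqref{pq} we obtain that $b$ times
\begin{align*}
&104N(m-3)(m-4)+\bigl(6-N(m-3)\bigr)(80n+64)+(2Nm-6)(40n-136)\\
&+\bigl(1+\tfrac16Nm(m-3)\bigr)(192n-1776)-432n^2+3072n-1632-Nm(464-128n)
\end{align*}
is zero. This expression equals $32\,Q_n(m)$, where
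\[
Q_n(m):=(n+1)\bigl((n-6)m^2+(n-20)m\bigr)-6(n^2-27n+4).
\]
The polynomials $Q_5(m)=-6(m^2+15m-106)$ and $Q_6(m)=732-98m$ have no integer roots. For $n=7+s$ with $s\ge0$, and $m\ge3$,
\[
Q_n(m)=s^2(m^2+m-6)+s(9m^2-5m+78)+8(m^2-13m+102)>0 .
\]
Hence $b=0$.

\emph{Step 5: conclusion.} We have $g_0=\dots=g_3=0$, and $\cS(R')$ vanishes in all degrees above $3$. In case (I), \eqref{rec} successively gives $g_j=0$ for all $j$, so $f=0$. In case (II) it gives $g_j=0$ for $j\le n$, and then
\[
M'g_{n+1}=0,\qquad \cD'g_{n+1}=\eta_{n-1}e_{n-1}\ne0 .
\]
As $e_{n+1}=0$, this contradicts the induction hypothesis.
\end{proof}

Together with Lemma \ref{analytic}, this proves Theorem \ref{main1} in type A.

\begin{remark}\label{recover}
By \eqref{P}, the mean of $P$ along the centered process $X^\beta$ is obtained by applying $\exp(-\frac t2(\beta+\frac1N)\partial_y^2)$ to its initial value. The process on $\R^N$ used in \cite{KVW} arises by adding an independent center of mass, a Brownian motion of variance $t/N$. This cancels the term $\frac1N$ and leaves $\exp(-\frac{\beta t}2\partial_y^2)$, which gives the martingales and the Hermite formula of \cite{KVW}.

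Our uniqueness statement is about the centered process. On $\R^N$, with the scaling of \cite{KVW}, there are further $\beta$-free martingales, which we do not classify. Examples are given by $\sum_i(x_i-\bar x)^3$ and $\bar x\sum_i(x_i-\bar x)^3$ with $\bar x:=\frac1N\sum_i x_i$, since both the Laplacian and the drift kill these functions.
\end{remark}

\section{Bessel processes of type B}

Let $R=B_N$. We use the variables $y_i=x_i^2$ and write $e_j=e_j(y)$ and $\partial_i=\partial/\partial y_i$. Put
\[
T:=\sum_i\partial_i,\qquad \Lambda:=\sum_iy_i\partial_i^2,\qquad G:=\sum_{i<j}\frac{y_i+y_j}{y_i-y_j}(\partial_i-\partial_j).
\]
Then $\Delta=4\Lambda+2T$ and $\cD_k=2k_1T+2k_2(G+(N-1)T)$. With $\sigma_k:=1+2k_1+2(N-1)k_2$ this gives
\begin{equation}\label{LB}
NL_k=T+u\Lambda+wG,\qquad u:=2/\sigma_k,\quad w:=2k_2/\sigma_k .
\end{equation}
The pair $(u,w)$ determines $k$, and we denote the pair for $k'$ by $(u',w')$. We have
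\begin{equation}\label{eB}
Te_j=(N-j+1)e_{j-1},\qquad Ge_j=-(j-1)(N-j+1)e_{j-1},\qquad \Lambda e_j=0 .
\end{equation}
The operators $T$ and $G$ are derivations. The operator $\Lambda$ acts on products of $e_j$'s through the pairs of factors, according to (cf.\ \cite{GrM})
\begin{equation}\label{GammaB}
\Lambda(e_ie_j)=2\sum_{l=0}^{j-1}(i-j+1+2l)\,e_{i+l}\,e_{j-1-l}\qquad(i\ge j).
\end{equation}

The condition in Theorem \ref{main2}(a) means that $w=w'$.

\begin{proposition}\label{propBa}
If $k\neq k'$ and $w=w'$, then $\cU=\spn(e_0,\dots,e_N)$.
\end{proposition}

\begin{proof}
Here \eqref{U} holds with $M=\Lambda$ and $Z=T+wG$. As $w(N-1)<1$, $Ze_j$ is a positive multiple of $e_{j-1}$ for $1\le j\le N$. So all $e_j$ lie in $\cU$.

For a partition $\lambda$ with at most $N$ parts let $E_\lambda$ be the product of the $e_j$ over the column lengths $j$ of $\lambda$. Its lexicographically leading monomial is $y^\lambda$. Moreover $ZE_\lambda$ is a combination, with positive coefficients, of the $E_\pi$ for which $\pi$ arises from $\lambda$ by deleting a box.

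Suppose that a homogeneous $f\in\cU$ is not a multiple of some $e_j$. Then its leading exponent has the form $\mu=(\mu_1,\dots,\mu_s,1^r)$ with $s\ge1$ and $\mu_s\ge2$. If $r\ge1$, let $\mu^-$ be $\mu$ without its last part. Let $\pi\ge\mu^-$ arise from some $\lambda\le\mu$ with $|\lambda|=|\mu|$ by deleting a box. Comparing the first $s+r-1$ rows shows that $\pi=\mu^-$ and $\lambda=\mu$. So $Zf$ has the leading exponent $\mu^-$.

Replacing $f$ by $Z^rf\in\cU$, we may assume that $r=0$. Consider the coefficient of $y^\mu/y_s$ in $\Lambda f$. It can only come from the monomials $y_iy^\mu/y_s$. For $i<s$ these do not occur in $f$, and for $i>s$ they are killed by $y_i\partial_i^2$. So the coefficient is $\mu_s(\mu_s-1)$ times the leading coefficient of $f$. This contradicts $\Lambda f=0$.
\end{proof}

For the second family we use the Dunkl operators $T_1,\dots,T_N$ of type A with multiplicity $\theta$ in the variables $y$, and the power sums $s_l=\sum_i y_i^l$. We need three known facts.

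First, $[p,q]:=(p(T_1,\dots,T_N)q)(0)$ is a scalar product on polynomials, for which different degrees are orthogonal and $T_i$ is adjoint to multiplication by $y_i$ \cite{Du}. Second, the reproducing kernel of the symmetric polynomials of degree $j$ is $\sum_{|\lambda|=j}C_\lambda(y)C_\lambda(z)/(j!\,C_\lambda(\mathbf 1))$, where $\mathbf 1=(1,\dots,1)$ \cite{BF,Du}. Third, for $j\le N$ let $\ell_j(p)$ be the coefficient of $s_1^j$ when a symmetric polynomial $p$ of degree $j$ is written in $s_1,\dots,s_j$. Then $C_\lambda(\mathbf 1)/\ell_j(C_\lambda)$ is the double product in \eqref{fj} \cite{St}.

\begin{proposition}\label{propBb}
If $k\ne k'$ and $k_2=k_2'=\theta>0$, then $f_0^\theta,\dots,f_N^\theta$ form a basis of $\cU$, and $Tf_j^\theta=f^\theta_{j-1}$ for $1\le j\le N$.
\end{proposition}

\begin{proof}
Now \eqref{U} holds with $Z=T$ and $M=\Lambda+\theta G$. For symmetric $f$ we have
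\[
T_if=\partial_if,\qquad T_i^2f=\partial_i^2f+\theta\sum_{l\ne i}\frac{\partial_if-\partial_lf}{y_i-y_l}.
\]
So $T=\sum T_i$ and $M=\sum y_iT_i^2$ on $\cP$. Their adjoints on $\cP$ are multiplication by $s_1$ and the derivation $Y:=\sum y_i^2\partial_i$. Hence $\cU=\mathcal J^\perp$ with $\mathcal J:=\sum_{j\ge0}s_1^j\,Y\cP$.

We claim that $\mathcal J$ is the ideal $\mathcal I$ generated by all $s_l$ with $l\ge2$. Since $Ys_l=ls_{l+1}$, we have $\mathcal J\subset\mathcal I$. For the converse we use
\[
l\,s_{l+1}\,g=Y(s_lg)-s_l\,Yg\qquad(g\in\cP).
\]
For $l=1$ this shows $s_2\cP\subset\mathcal J$, and by induction $s_l\cP\subset\mathcal J$ for all $l\ge2$.

The algebra $\cP/\mathcal I$ is generated by $s_1$. For $j\le N$ we have $s_1^j\notin\mathcal I$, because $s_1,\dots,s_N$ are algebraically independent. On the other hand, Newton's identities give $0=e_{N+1}\equiv s_1^{N+1}/(N+1)!$ modulo $\mathcal I$. So $\cU$ vanishes in degrees above $N$, and in degree $j\le N$ it is spanned by the polynomial $f$ with $[f,\cdot]=\ell_j$. Applying $\ell_j$ to the reproducing kernel shows that $f=f_j^\theta$. Finally $[Tf_j^\theta,p]=\ell_j(s_1p)=\ell_{j-1}(p)$.
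\end{proof}

\begin{corollary}\label{newB}
Let $X^k$ be a Bessel process of type $B_N$ with $k=(k_1,\theta)$, $k_1\ge0$, $\theta>0$, and let $0\le j\le N$. Then $f_j^\theta\bigl((X_t^k)^2-\sigma_kt\,\mathbf 1\bigr)$ is a martingale, and
\[
\E_xf_j^\theta\bigl((X_t^k)^2\bigr)=f_j^\theta(x^2+\sigma_kt\,\mathbf 1)=\sum_{l=0}^j\frac{(\sigma_kt)^l}{l!}f_{j-l}^\theta(x^2).
\]
\end{corollary}

\begin{proof}
On the span of the $f_j^\theta$, the generator of $X^k$ acts as $\sigma_kT$.
\end{proof}

\begin{remark}
The first nonlinear member of the family is
\[
f_2^\theta=\frac{(N-1+1/\theta)s_1^2-s_2/\theta}{2N(N-1)(N+1/\theta)}.
\]
In the classical matrix cases, polynomials dual to products of power sums are known as matrix cumulants or spectral polykays \cite{CC,DMS,LZ}. The point of Proposition \ref{propBb} is that, for every $\theta>0$, exactly those dual to $1,s_1,\dots,s_1^N$ span the observables which do not see $k_1$.
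\end{remark}

\begin{lemma}\label{low}
Let $k\ne k'$. If $u\neq u'$, then the part of $\cU$ of degree $2$ in $y$ is spanned by $e_2+\frac{c(N-1)}2e_1^2$, where $c:=(w-w')/(u-u')$. If in addition $N\ge3$, $w\ne w'$ and $k_2\ne k_2'$, then the part of degree $3$ vanishes. If $u=u'$ and $N\ge3$, then the part of degree $3$ lies in $\R e_1^3$.
\end{lemma}

\begin{proof}
For $f=a_1e_3+a_2e_2e_1+a_3e_1^3$, \eqref{eB} and \eqref{GammaB} give
\[
\Lambda f=4a_2e_2+6a_3e_1^2,\qquad Gf=-2(N-2)a_1e_2-(N-1)a_2e_1^2 .
\]
If $u=u'$, then $\cU\subset\ker G$, which proves the last claim.

Otherwise \eqref{U} holds with $M=\Lambda+cG$ and $Z=T+bG$, where $b:=w-uc$. Here $b=0$ if and only if $k_2=k_2'$. We have $Me_1=0$, $Me_2=-c(N-1)e_1$ and $Me_1^2=2e_1$, which settles degree $2$. In degree $3$, $Mf=0$ means $2a_2=c(N-2)a_1$ and $6a_3=c(N-1)a_2$. Then
\[
Zf=\bigl((N-2)(1-2b)a_1+Na_2\bigr)e_2+\bigl((N-1)(1-b)a_2+3Na_3\bigr)e_1^2,
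\]
and so $MZf=bc(N-1)(N-2)a_1e_1$. For $bc\ne0$ this forces $f=0$.
\end{proof}

Theorem \ref{main2} follows from Lemma \ref{analytic}, Propositions \ref{propBa} and \ref{propBb}, and Lemma \ref{low}. We return to proportional multiplicities.

\begin{proposition}\label{propBray}
For $\kappa=(\nu,1)$ with $\nu>0$ we have $\cU=\spn(1,|x|^2,q_\nu)$. Moreover $\cS\subset\spn(1,q_\nu)$, and $\cS=\R$ unless $(N,\nu)=(2,1)$ or $(3,\frac12)$.
\end{proposition}

\begin{proof}
For $k=\beta\kappa$ we have $(N-1+\nu)w=1-u/2$. So Lemma \ref{low} applies with $c=-1/(2(N-1+\nu))$. It shows that $1$, $|x|^2$, $q_\nu$ span $\cU$ up to degree $6$ in $x$; for $N=2$ and degree $6$ we use Lemma \ref{div} instead. By \eqref{crit} it remains to prove the claims on $\cS$.

For $N=2$ they follow from Lemma \ref{dihedral}. For $N\ge3$ we use induction and Lemma \ref{indicial} with $R'=B_{N-1}$. Here $\gamma'=n'(n'-1+\nu)$, $a=2n'+\nu$ and $\tau=2$. If $j=0$, then $d=2+N/(N-2+\nu)$ lies in $]2,5[$. As $d$ is even, $d=4$ and $(N,\nu)=(3,\frac12)$. If $j>0$, then $j=4$ and $(N,\nu)=(3,1)$ or $(4,\frac12)$. We get $2m^2-27m+40=0$ or $15m^2-158m+176=0$, and neither equation has an integer root.
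\end{proof}

\section{Bessel processes of type D and of the remaining types}

Let $R=D_N$ with $N\ge4$, and $\pi_N:=x_1\cdots x_N$. Then $\Delta\pi_N=\cD\pi_N=0$. Every invariant is uniquely of the form $F(y)+\pi_N\tilde F(y)$ with symmetric $F,\tilde F$, and $\Delta$ and $\cD$ respect this splitting into an even and an odd part. On the even part we are in the setting of Section 4 with $\kappa=(0,1)$. Thus
\begin{equation}\label{opsD}
\begin{gathered}
\tfrac12\cD e_j=(N-j+1)(N-j)e_{j-1},\qquad \tfrac14\Delta F=(\Lambda+\tfrac12T)F,\\
\tfrac14\Delta(\pi_N\tilde F)=\pi_N(\Lambda+\tfrac32T)\tilde F .
\end{gathered}
\end{equation}

We regard $D_4$ as the set of long roots of $F_4$. Let $\delta_l$ and $\delta_s$ be the products of the positive long and short roots of $F_4$. Up to a constant, $\delta_s$ is the polynomial of degree $12$ in Theorem \ref{main1}, and it is invariant under $W(D_4)$. The polynomials $\delta_l$, $\delta_s$ and $\delta_l\delta_s$ are harmonic, as each is the product of the positive roots of a root system. Since $\Delta(\delta_l\delta_s)=2\delta_l\,\cD\delta_s$, we get $\delta_s\in\cS(D_4)$.

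\begin{proposition}\label{propD}
We have $\cU(D_4)=\spn(1,|x|^2,q_0,\pi_4,\delta_s)$, and $\cS(D_4)$ lies in the degrees $0,4,12$. For $N\ge5$ we have $\cU(D_N)=\spn(1,|x|^2,q_0,\pi_N)$ and $\cS(D_N)=\spn(1,\pi_N)$.
\end{proposition}

\begin{proof}
By Lemma \ref{low}, the even part of $\cU$ is spanned by $1,|x|^2,q_0$ up to degree $6$.

We determine $\cS$ by induction, using Lemma \ref{indicial} with $R'=D_{N-1}$ and starting from $D_3=A_3$. Here $\gamma'=n'(n'-1)$, $a=2n'$ and $\tau=2$. The possibilities are
\begin{itemize}
\item $j=0$ and $d=3+2/(n'-1)$;
\item $j=n'$, with $m=1$ or $m=6+6/(n'-1)$;
\item $N=5$, $j=12$ and $3m^2-59m+168=0$, which has no integer root.
\end{itemize}
So either $d=N$, or $j=n'$ and $(N,d)$ is one of $(4,12)$, $(5,12)$, $(8,14)$.

For $d=N=4$ and $d=N=5$ the odd part is $\R\pi_N$, and the even part is known. For $d=N\ge6$ and for $(4,12)$, the polynomial $f$ is determined by $g_{n'}\in\R\pi_{n'}$. So $\cS$ has dimension at most one in this degree, and it is spanned by $\pi_N$ or $\delta_s$.

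For $(8,14)$ the leading term $v^7\pi_7$ is odd. Hence $\cS$ has no nonzero even element of this degree, and $f=\pi_8(a_1e_3+a_2e_2e_1+a_3e_1^3)$. By \eqref{opsD}, the coefficients of $\pi_8e_2$ in $\Delta f$ and $\cD f$ give $9a_1+16a_2=0$ and $30a_1+56a_2=0$. So $a_1=a_2=0$, and $f=0$ by Lemma \ref{div}.

For $(5,12)$ the polynomial $f$ is even. Write $f=\sum_{|\lambda|=6}a_\lambda e_{\lambda_1}e_{\lambda_2}\cdots$. The coefficients of $e_5$, $e_4e_1$, $e_3e_2$ in $\cD f$ give
\[
a_{51}=0,\qquad 12a_{42}+40a_{411}=0,\qquad 2a_{42}+12a_{33}+20a_{321}=0 .
\]
By \eqref{GammaB}, the same coefficients in $\Delta f$ then give
\begin{gather*}
a_{42}+a_{33}=0,\qquad 8a_{42}+23a_{411}+6a_{33}+8a_{321}=0,\\
a_{42}+5a_{33}+\tfrac{25}2a_{321}+18a_{222}=0 .
\end{gather*}
Thus $a_{42}=-a_{33}$, $a_{411}=\frac3{10}a_{33}$, $a_{321}=-\frac12a_{33}$ and $\frac9{10}a_{33}=0$. So $a_{42}=a_{33}=a_{222}=0$. Then $e_1=|x|^2$ divides $f$, and $f=0$ by Lemma \ref{div}.

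We now apply \eqref{crit} to the even and odd parts separately. The even part is settled by the first sentence of the proof. An odd $f\in\cU$ with $\cD f=\pi_N$ would be a multiple of $|x|^2\pi_N$, contrary to Lemma \ref{div}. Finally let $N=4$ and $f\in\cU$ with $\cD f=\delta_s$. The group $W(F_4)$ commutes with $\Delta$ and $\cD$. After averaging, $f$ transforms under this group by the same character as $\delta_s$. Then $\delta_s$ divides $f$, so $f\in\R|x|^2\delta_s$, again contrary to Lemma \ref{div}.
\end{proof}

\begin{proposition}\label{propE}
For $I_2(h)$ with $h\ge5$ and for $H_3$, $H_4$, $E_6$, $E_7$, $E_8$, $F_4$, the space $\cU$ has the basis given in Theorem \ref{main1}.
\end{proposition}

\begin{proof}
For all these systems the invariants of degree $4$ are the multiples of $|x|^4$. So $\cU$ vanishes in degree $4$ by Lemma \ref{div}. By \eqref{crit} it suffices to determine $\cS$ and to show that no nonconstant homogeneous element of $\cS$ lies in $\cD\cU$.

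For $I_2(h)$ this follows from Lemmas \ref{dihedral} and \ref{div}, because all invariants of degree $h+2$ are divisible by $|x|^2$.

For the next five systems we apply Lemma \ref{indicial} in the following order. In each row the only possible values of $j$ are $0$ and, where indicated, $5$.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{cc|ccc|c|l}
R&R'&n'&\gamma'&a& d\text{ for }j=0& j=5\\ \hline
H_3&I_2(5)&2&5&10&5&\tau=\frac{15}2,\ \ m^2-25m+90=0\\
H_4&H_3&3&15&45&10&\\
E_6&D_5&5&20&16&5&\tau=\frac{16}3,\ \ m^2-13m+20=0\\
E_7&E_6&6&36&27&11/2&\tau=9,\ \ m^2-13m+20=0\\
E_8&E_7&7&63&57&22/3&
\end{array}
\]
The quadratic equations have no integer roots. For $H_3$ there is no invariant of degree $5$, and for $H_4$ the invariants of degree $10$ are the multiples of $|x|^{10}$. So $\cS=\R$ except for $E_6$. For $E_6$, the invariant $p_5$ of degree $5$ lies in $\cS$, as there are no invariants of degree $3$. The invariants of degree $7$ are the multiples of $|x|^2p_5$, so $p_5\notin\cD\cU$ by Lemma \ref{div}.

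Let $R=F_4$, and let $O_1$, $O_2$ be the short and the long roots, scaled to length one. The orthogonal involution
\[
\iota(x):=(x_1+x_2,\ x_1-x_2,\ x_3+x_4,\ x_3-x_4)/\sqrt2
\]
interchanges $O_1$ and $O_2$. So we may assume that $\kappa=\nu\ge1$ on $O_1$ and $\kappa=1$ on $O_2$. Take $R'=B_3$, with $\gamma'=6+3\nu$ and $a=6+9\nu$. By Proposition \ref{propBray} only $j=0$ occurs, and $d=10-12/(2+\nu)$. As $d$ is even, $(\nu,d)=(1,6)$ or $(4,8)$. In the second case $f\circ\iota$ is a solution for $\nu=\frac14$, where the same argument gives $d=14/3$, which is absurd.

So $\cS=\R$ for $\nu\ne1$. For $\nu=1$, $\cS$ contains at most one further polynomial up to a factor, and it has degree $6$. In this case $\iota$ commutes with $\Delta$ and $\cD$. Put
\[
p_6:=\sum_{\alpha\in O_1}\langle\alpha,x\rangle^6-\sum_{\alpha\in O_2}\langle\alpha,x\rangle^6,\qquad
p_8:=\sum_{\alpha\in O_1\cup O_2}\langle\alpha,x\rangle^8 .
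\]
We have $p_6(1,0,0,0)=\frac34$. Since $p_6$ is odd under $\iota$ and $|x|^4$ is even, $p_6\in\cS$. The even polynomial $p_8$ is not a multiple of $|x|^8$, because $p_8(1,0,0,0)=\frac{45}{16}$ while its mean over the unit sphere is $\frac{21}8$. So $|x|^8$, $p_8$, $|x|^2p_6$ form a basis of the invariants of degree $8$. If $f\in\cU$ and $\cD f=p_6$, then the $\iota$-odd part of $f$ is a nonzero multiple of $|x|^2p_6$ lying in $\cU$. This contradicts Lemma \ref{div}.
\end{proof}

Lemma \ref{analytic}, \eqref{M} and Propositions \ref{propA}, \ref{propBray}, \ref{propD} and \ref{propE} prove Theorem \ref{main1}. Comparing its list with the degrees of the basic invariants gives:

\begin{corollary}
In the situation of Theorem \ref{main1}, the shared functions generate the algebra $\cP$ if and only if $R$ is of type $A_{N-1}$ or $B_2$, or $R$ is dihedral and $\kappa$ is constant.
\end{corollary}

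\begin{remark}
The coefficients of the characteristic polynomial are basic invariants. For $D_N$ with $N\ge4$, and for $E_6$, $E_7$, $E_8$, $H_3$, $H_4$, all multiplicities are proportional. For these root systems there is therefore no system of basic invariants whose means along $\tX^k$ agree for two different multiplicities at all times and starting points. In this sense the Hermite and Laguerre formulas of \cite{KVW} have no analogue there.
\end{remark}

\end{document}
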